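# Causal survival inference under limited surrogate monitoring and recurrence-dependent censoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** When recurrence monitoring stops before mortality follow-up, the available efficiency theory for causal survival effects assumes that censoring is conditionally independent of recurrence. We determine the cost of relaxing this assumption when covariates take finitely many values, censoring hazards are bounded, and a positive fraction of patients relapse during monitoring and survive to the target time. We let the censoring hazard depend on current recurrence status, which is hidden after the cutoff, and leave the event process unrestricted. Confidence intervals valid throughout this model have optimal length of order $(\log n)^{1/4}n^{-1/2}$ at every nondegenerate law with independent censoring. If recurrence is known not to lower the censoring hazard, the root-$n$ rate returns at these laws, and we derive and attain the exact efficiency bounds for one-sided confidence limits. If the hazard may also depend on the time of recurrence, the effect is not identified.

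## 1 Introduction

Survival studies often record disease recurrence for a limited period and continue to record deaths afterwards. Recurrence predicts death, so this record can sharpen estimates of survival. Recurrence may also change a patient's chance of leaving the study. Once monitoring has ended, such dropout depends on a prognostic variable that is no longer observed. How precise can inference be if it must remain valid under dropout of this kind?

Du, Kong and Li (2026) obtained the efficiency bound for a causal survival effect at every monitoring duration, together with an estimator attaining it. Their Assumption 4, surrogate–censoring independence, excludes the dependence just described. Mukhin et al. (2026) study monitoring throughout follow-up and derive their bounds under the same independence. Boruvka and Cook (2016) estimate hazard ratios in a Markov model in which the two events are censored at different times.

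Dependent censoring is well understood at the two extremes of monitoring. If the disease state is always observed, inverse weighting removes the bias (Robins and Rotnitzky, 1992; Datta and Satten, 2002). If it is never observed, survival is not identified (Tsiatis, 1975). One then uses bounds or sensitivity analyses (Peterson, 1976; Slud and Rubinstein, 1983; Scharfstein and Robins, 2002), whose width does not vanish for a fixed degree of dependence. To our knowledge, the attainable precision between these extremes has not been determined.

We consider a censoring hazard that switches from one unknown function of time to another at recurrence. We assume finitely many covariate values, bounded censoring hazards, and a positive fraction of patients who relapse before the cutoff and survive to the target time. We impose no smoothness on the hazards and no Markov property on the event process. Confidence statements must be valid uniformly over this model. Their precision is evaluated at nondegenerate laws where censoring is in fact independent, which measures the price of not assuming independence.

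We show that the optimal interval length has order $(\log n)^{1/4}n^{-1/2}$. Root-$n$ inference is therefore impossible, but any fixed monitoring period meeting these conditions comes within a quarter power of a logarithm of it. The reason is that recurrence is irreversible: the prognosis of the recurrence-free patients can swing only of order $\log n$ times before too few of them remain to matter. The logarithm disappears if recurrence-free survival has a known positive lower bound, or if recurrence is known not to lower the censoring hazard. In the latter case we obtain exact efficiency bounds for one-sided limits. They equal the bound of Du et al. plus an explicit penalty, which diverges as the monitoring period shrinks.

The criterion of length at a submodel follows Cai and Low (2004); Armstrong and Kolesár (2021) use it for misspecified moment conditions. Our proofs use the random-sign mixtures of Ingster (1987), and the device of Robins and van der Vaart (2006) of estimating a squared norm to set a confidence radius. Testing against functions of bounded variation is studied by Green, Balakrishnan and Tibshirani (2024). The ingredients specific to limited monitoring are a variation bound for the hidden prognosis and a construction of illness–death laws showing that its order is sharp.

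## 2 Setup and notation

### 2.1 Notation

We follow the notation of Du et al. (2026). Let $A\in\{0,1\}$ be the treatment and $X$ a baseline covariate taking finitely many values. Let $T$, $R$ and $C$ be the times of death, recurrence and censoring, and put $S=\min(R,T)$. The times $S\le T$ are positive with absolutely continuous marginal distributions. Their joint law is otherwise arbitrary.

Fix a cutoff $b$ and a target time $t$ with $0<b<t$. We observe $n$ independent copies of $O_b=(X,A,\tilde S_b,\delta_{S,b},\tilde T,\delta_T)$, where
$$\tilde S_b=\min(S,C,b),\quad \delta_{S,b}=I(S\le C\wedge b),\quad \tilde T=T\wedge C,\quad \delta_T=I(T\le C).$$
The estimand is $\theta=\mathrm{pr}\{T(1)\ge t\}-\mathrm{pr}\{T(0)\ge t\}$, where $T(a)$ is a potential outcome and $T=T(A)$.

Write $p_x=\mathrm{pr}(X=x)$, $e_a(x)=\mathrm{pr}(A=a\mid X=x)$ and $p_{xa}=p_xe_a(x)$. A *stratum* is a value $(x,a)$, and we suppress conditioning on the stratum when no confusion can arise. Thus
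$$\mu(u)=\mathrm{pr}(T\ge u),\qquad \pi(u)=\mathrm{pr}(S\ge u),\qquad \pi(v,u)=\mathrm{pr}(T\ge v,S\ge u).$$
The prognosis of a recurrence-free patient is $q(u)=\pi(t,u)/\pi(u)$, with $0/0=0$ throughout.

Let $N_C(u)=I(\tilde T\le u,\delta_T=0)$ and $Y(u)=I(\tilde T\ge u)$. The risk set splits into three observable parts,
$$Y_0(u)=Y(u)I(u\le S\wedge b),\quad Y_1(u)=Y(u)I(S<u\wedge b),\quad Y_*(u)=Y(u)I(S\ge b,\ u>b).$$
They contain the patients known to be recurrence-free, those known to have relapsed, and those whose status is hidden. Their means are $y_0,y_1,y_*$.

### 2.2 Assumptions and identification

Fix constants $\bar c<\infty$ and $\epsilon>0$.

**Assumption 1 (Unconfoundedness).** $\{T(a),S(a),C(a)\}\perp A\mid X$.

**Assumption 2 (Status-dependent censoring).** In each stratum, the hazard of $C$ given $(S,T)$ is
$$\lambda_C(u\mid S)=c_0(u)I(u\le S)+c_1(u)I(u>S),$$
where $c_0,c_1$ are measurable, may depend on the stratum, and are at most $\bar c$ on $[0,t]$.

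**Assumption 3 (Overlap).** In each stratum, $p_{xa}\ge\epsilon$ and $\mathrm{pr}(S<b,T\ge t)\ge\epsilon$.

Assumption 1 gives $\theta=\sum_xp_x\{\mu(t\mid x,1)-\mu(t\mid x,0)\}$. Assumption 2 implies the condition $T\perp C\mid S,X,A$ of Du et al., and their independence assumption is the case $c_0=c_1$. Assumption 3 ensures that $y_1\ge\epsilon e^{-\bar ct}$ on $(b,t]$, so that early relapsers identify $c_1$ after the cutoff.

Let $\mathcal P$ be the class of laws satisfying Assumptions 1–3. Let $\mathcal P_\Delta$ be the subclass with $|c_1-c_0|\le\Delta$ on $[0,t]$, so that $\mathcal P=\mathcal P_{\bar c}$. Let $\mathcal P^+$ be the subclass with $c_1\ge c_0$ on $(b,t]$. A confidence interval or limit is *honest* over a class if its smallest coverage probability over the class has limit inferior at least $1-\alpha$. We take $0<\alpha<1/2$.

We call $P\in\mathcal P$ a *nondegenerate independent-censoring law* if, in every stratum:

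- $c_0=c_1=c$, and $c$ is bounded away from $0$ and $\bar c$ on $(b,t)$;
- the inequalities in Assumption 3 are strict;
- $\pi(u,b)>\pi(t,b)>0$ for all $u\in(b,t)$.

To see what the data identify, weight every patient of hidden status as though recurrence had occurred at $b$. Put
$$H=\int_0^t\{Y_0c_0+(Y-Y_0)c_1\}\,du,\qquad f_U=I(\tilde T\ge t),\qquad f_L=\delta_TI(\tilde T<t),$$
$$U=E(e^Hf_U),\qquad L=1-E(e^Hf_L).$$
Under independent censoring, these are the two inverse-weighted forms of the Kaplan–Meier functional (Satten and Datta, 2001). Let $c_*(u)=E\{Y_*(u)\lambda_C(u\mid S)\}/y_*(u)$ be the observed censoring hazard among patients of hidden status. For $b<u\le t$, define
$$k(u)=\exp\Big(\int_0^bc_0+\int_b^uc_1\Big)\,y_*(u)\{c_1(u)-c_*(u)\}.\tag{1}$$
The quantities $U$, $L$ and $k$ depend only on the law of $O_b$.

**Proposition 1.** *Suppose Assumptions 1–3 hold. Let $\beta(u)=\{c_1(u)-c_0(u)\}I(b<u\le t)$ and $D(u)=\int_0^u\beta$. In each stratum, $k=\beta e^D\pi$ on $(b,t]$, and*
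$$\mu(t)=U-\int_b^tkq\,du=L+\int_b^tk(1-q)\,du.\tag{2}$$

If censoring happens to be independent, then $k=0$, so $\theta$ is identified within the whole of $\mathcal P$. Over $\mathcal P^+$, equation (2) gives $\theta^-\le\theta\le\theta^+$, where
$$\theta^-=\sum_xp_x(L_{x1}-U_{x0}),\qquad \theta^+=\sum_xp_x(U_{x1}-L_{x0}).$$
The next result shows that some restriction like Assumption 2 is needed.

**Proposition 2.** *For every nondegenerate independent-censoring law, there is another law with the same distribution of $O_b$ and a different value of $\theta$. It satisfies Assumptions 1 and 3 and $T\perp C\mid S,X,A$, and its censoring hazard given $(S,X,A)$ is at most $\bar c$ on $[0,t]$.*

## 3 Lower bounds

### 3.1 Dependence of unknown direction

For a bound $\Delta_n\in[0,\bar c]$ on the difference between the censoring hazards, define
$$\ell_n=\log(e+n^{1/2}\Delta_n),\qquad r_n=\ell_n^{1/4}n^{-1/2}.$$
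For the full model $\mathcal P$, the rate $r_n$ has order $(\log n)^{1/4}n^{-1/2}$.

**Theorem 1.** *Let $P$ be a nondegenerate independent-censoring law, and suppose $n^{1/2}\Delta_n\to\infty$. For every $\eta>0$ there is $\kappa>0$ with the following properties.*

*(a) For all large $n$, there are finitely many laws $P_\sigma\in\mathcal P_{\Delta_n}$ with $\theta(P_\sigma)\le\theta(P)-\kappa r_n$. The distribution of the observed sample, averaged over these laws, is within total variation distance $\eta$ of its distribution under $P$.*

*(b) Every confidence interval $\mathcal C_n$ that is honest over $\mathcal P_{\Delta_n}$ satisfies*
$$\liminf_{n\to\infty}P(|\mathcal C_n|\ge\kappa r_n)\ge1-2\alpha-\eta.$$

Theorem 1 rules out root-$n$ length even when the two hazards are known to differ by at most $n^{-0.49}$. It also shows that a preliminary test of independence cannot protect a root-$n$ Wald interval. By part (a), a procedure that reports this interval whenever a level-$\alpha'$ test does not reject has worst-case asymptotic coverage at most $\alpha'$.

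The construction arranges patients of hidden status in groups of geometrically decreasing size, which relapse one after another. Each group in turn dominates the recurrence-free population, so $q$ moves between high and low values of order $\ell_n$ times. The sign of $c_1-c_0$ follows these movements. The resulting biases add up, while the random signs conceal them.

### 3.2 Dependence of known direction

Let $M_C(u)=N_C(u)-\int_0^uY(v)\lambda_C(v\mid S)\,dv$. At an independent-censoring law, write $G(u)=\exp(-\int_0^uc)$. Let $Q_b(u)$ be the probability that $T\ge t$, given $T\ge u$ and the history of $S$ up to $u\wedge b$. The efficient influence function of Du et al. (2026, Theorem 2) is
$$\psi_b=\mu(t\mid X,1)-\mu(t\mid X,0)-\theta+\frac{2A-1}{e_A(X)}\psi^0,\qquad \psi^0=\frac{I(\tilde T\ge t)}{G(t)}-\mu(t)+\int_0^t\frac{Q_b}{G}\,dM_C,$$
and their bound is $\mathcal V_b=E\psi_b^2$. Put
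$$W_+(u)=\pi(t,b),\qquad W_-(u)=\pi(u,b)-\pi(t,b).$$
With all functions evaluated in the stratum $(X,a)$, define
$$\mathcal W_a^\pm=\int_b^tE\left[\frac{c(u)\mu(u)}{e_a(X)G(u)}\cdot\frac{W_\pm(u)^2}{\pi(u,b)\{\mu(u)-\pi(u,b)\}}\right]du,\tag{3}$$
$$\mathcal V_b^+=\mathcal V_b+\mathcal W_1^++\mathcal W_0^-,\qquad \mathcal V_b^-=\mathcal V_b+\mathcal W_1^-+\mathcal W_0^+.$$
Let $\Phi$ be the standard normal distribution function and $z=\Phi^{-1}(1-\alpha)$.

**Theorem 2.** *Let $\hat u_n$ and $\hat l_n$ be upper and lower confidence limits, each honest over $\mathcal P^+$. For every nondegenerate independent-censoring law $P$ and every $h>0$,*
$$\limsup_{n\to\infty}P(\hat u_n<\theta+hn^{-1/2})\le\Phi\{h(\mathcal V_b^+)^{-1/2}-z\},$$
$$\limsup_{n\to\infty}P(\hat l_n>\theta-hn^{-1/2})\le\Phi\{h(\mathcal V_b^-)^{-1/2}-z\}.$$

Thus no honest limit excludes false values more often than a Wald limit with variance $\mathcal V_b^\pm/n$. Theorem 4 below shows that both bounds are attained.

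### 3.3 Efficiency comparison

Under assumed independence, the gain from monitoring is at most the finite no-surrogate variance, and it vanishes if recurrence does not predict death. The penalty (3) behaves differently. It is positive even when recurrence does not predict death, because the data cannot establish this fact after the cutoff.

For a fixed law, the penalty is $O(t-b)$ as $b\uparrow t$. Since $\mu(u)-\pi(u,b)\le\mathrm{pr}(S<b)$, it grows at least as fast as a multiple of $1/\mathrm{pr}(S<b)$ as $b\downarrow0$. Under short monitoring, precision is therefore limited by the number of recurrences recorded.

## 4 Honest inference

In this section, $K$ denotes a constant depending only on $(\epsilon,\bar c,b,t)$. We take $n$ even, discarding one observation if necessary, and write $\mathbb P_n$ for a sample mean.

### 4.1 Estimator construction

Fix a stratum and let $B=I(X=x,A=a)$. Split the sample into halves. In each half, compute the Nelson–Aalen increments
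$$d\hat\Lambda_j=\frac{\sum_iB_iY_{ji}\,dN_{Ci}}{\sum_iB_iY_{ji}},\qquad j=0,1.$$
For each patient, use the increments from the other half to form
$$\hat H=\min\Big[\bar ct+1,\ \int_0^t\{Y_0\,d\hat\Lambda_0+(Y-Y_0)\,d\hat\Lambda_1\}\Big].$$
With $\hat p_{xa}=\max(\mathbb P_nB,\epsilon/2)$, put
$$\hat U=\mathbb P_n(Be^{\hat H}f_U)/\hat p_{xa},\qquad \hat L=1-\mathbb P_n(Be^{\hat H}f_L)/\hat p_{xa}.$$
Substituting these estimates and the sample proportions of $X$ into $\theta^\pm$ gives $\hat\theta^\pm$.

**Lemma 1.** *For every $P\in\mathcal P$ there are mean-zero functions $\phi^\pm$ of $O_b$, with $|\phi^\pm|\le K$, such that $E|\hat\theta^\pm-\theta^\pm-\mathbb P_n\phi^\pm|\le K/n$.*

### 4.2 Rate-optimal intervals

It remains to bound the integrals in (2) from the data. Using only $0\le q\le1$ would require an upper confidence bound for $\int|k|$, but rapid oscillations of $k$ cannot be detected. Irreversibility of recurrence shows that such oscillations cause little bias.

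**Lemma 2.** *If $b\le s\le t$ and $\pi(s)>0$, the total variation of $q$ on $[b,s]$ is at most $\log\{\pi(b)/\pi(s)\}$.*

We measure $k$ by pairwise comparisons of the kind used by Gehan (1965). Divide the sample into $m=n/2$ pairs. For the $i$th pair $(O_b,O_b')$ and a given stratum, define a signed measure on $(b,t]$ by
$$d\Xi_i=BB'\,Y_1Y_*'\,(dN_C-dN_C').$$
For $j\ge0$, divide $(b,t]$ into $J_j=2^j\lceil\ell_n\rceil$ equal bins. Let $\Pi_j(u,v)$ equal $J_j/(t-b)$ if $u$ and $v$ share a bin, and zero otherwise. Put $\Pi=\sum_{j\ge0}2^{-3j/4}\Pi_j$, which is a finite sum when $u\ne v$, and
$$\hat\Gamma_{xa}=\frac1{m(m-1)}\sum_{i\ne i'}\iint\Pi(u,v)\,d\Xi_i(u)\,d\Xi_{i'}(v).$$
The interval is
$$\mathcal C_n=\frac{\hat\theta^++\hat\theta^-}2\ \pm\ K_\alpha\Big\{r_n+\sum_{x,a}\max(\hat\Gamma_{xa},0)^{1/2}\Big\}.$$

**Theorem 3.** *There is a constant $K_\alpha$, depending only on $(\alpha,\epsilon,\bar c,b,t)$, such that for all even $n\ge4$, all $\Delta_n\in[0,\bar c]$ and all $P\in\mathcal P_{\Delta_n}$,*
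$$P(\theta\in\mathcal C_n)\ge1-\alpha,\qquad E|\mathcal C_n|\le KK_\alpha\Big(r_n+\max_{x,a}\|k\|_{L_2(b,t)}\Big).$$
*If $\pi(t)\ge\pi_{\min}>0$ is known in every stratum, the same statements hold with $\ell_n$ replaced by $\log(e/\pi_{\min})$.*

Under independent censoring $k=0$, so the expected length is $O(r_n)$, matching Theorem 1. Taking $\Delta_n=\bar c$ requires no sensitivity parameter beyond the hazard bound.

With no monitoring at all, a hazard difference of $\Delta_n$ can move $\theta$ by a multiple of $\Delta_n$ without changing the observed law; see the end of Section A.5. Monitoring for a fixed initial period thus reduces the factor multiplying $n^{-1/2}$ from at least a multiple of $n^{1/2}\Delta_n$ to the fourth root of its logarithm.

### 4.3 Efficient confidence limits

To attain Theorem 2, we add a term that uses the observed recurrence times. At an independent-censoring law and on $\{Y_1(u)=1\}$,
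$$g(u,S):=\frac{Q_b(u)}{e_aG(u)}=\frac{\mathrm{pr}\{\tilde T\ge t\mid S,Y_1(u)=1\}}{e_aG(t)}.$$
Use a pilot sample of $\lfloor n^{1/2}\rfloor$ patients to estimate $g$ in each stratum. Estimate the last numerator by proportions within $\lceil n^{1/4}\rceil$ equal bins for $S$ in $(0,b)$. Estimate $e_a$ by a sample proportion and $G$ by the Kaplan–Meier estimator. Truncate the result to $[0,e^{\bar ct}/\epsilon]$ and call it $\hat g$.

Divide the remaining patients into $J=\lceil n^{1/4}\rceil$ blocks of the largest possible common even size $m$. Within block $i$, compute
$$\tilde\theta_i^\pm=\hat\theta^\pm+\sum_{x,a}(2a-1)\,\mathbb P_m\int_0^tB\{\hat g(u,S)-\bar g(u)\}Y_1\,dN_C,\tag{4}$$
where $\bar g(u)$ averages $\hat g(u,S)$ over block members with $BY_1(u)=1$. Let $\tilde\theta^\pm$ be the mean over blocks, and put $\hat\sigma_\pm^2=(m/J)\sum_i(\tilde\theta_i^\pm-\tilde\theta^\pm)^2$. Define
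$$\hat u_n=\tilde\theta^++\frac{z\hat\sigma_++1/\log n}{(Jm)^{1/2}},\qquad \hat l_n=\tilde\theta^--\frac{z\hat\sigma_-+1/\log n}{(Jm)^{1/2}}.$$

**Theorem 4.** *Each of $\hat u_n$ and $\hat l_n$ is honest over $\mathcal P^+$. At every nondegenerate independent-censoring law,*
$$n^{1/2}(\tilde\theta^\pm-\theta)\overset d\longrightarrow N(0,\mathcal V_b^\pm),\qquad \hat\sigma_\pm^2\overset p\longrightarrow\mathcal V_b^\pm.$$
*Consequently, both bounds in Theorem 2 are attained for every $h>0$.*

## 5 Numerical illustration

Consider a trial with no covariates, equal allocation and identical arms. Let $R$ and $T-R$ be independent unit exponential variables, and take $c=1/2$ and $t=1$. Then $\mu(u)=(1+u)e^{-u}$ and $\pi(u,b)=(1+u-b)e^{-u}$ for $u\ge b$. Numerical integration gives Table 1.

**Table 1.** Efficiency bounds when independent censoring is assumed ($\mathcal V_b$), and when it is true but only $c_1\ge c_0$ is assumed ($\mathcal V_b^\pm$). The first and last columns are limits.

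| $b$ | 0 | 0.25 | 0.5 | 0.75 | 1 |
|---|---|---|---|---|---|
| $\mathcal V_b$ | 1.085 | 1.067 | 1.058 | 1.055 | 1.055 |
| $\mathcal V_b^\pm$ | $\infty$ | 5.07 | 2.40 | 1.49 | 1.055 |

If independence is assumed, stopping at $b=0.5$ retains almost 90% of the available gain, and further monitoring appears to be of little use. If it is not assumed, continuing to $t$ more than halves the efficiency bound.

## 6 Discussion

Recurrence monitoring serves two purposes. It improves predictions for censored patients, which is the gain quantified by Du et al. (2026). It also identifies a group of relapsed patients whose later dropout can be compared with that of everyone else. Under Assumptions 1–3, this comparison can replace the independence assumption, at the costs given in Theorems 1–4.

Our optimality statements concern laws with independent censoring. At other laws in their respective models the procedures remain valid, but we do not claim that they recover the sharp identified set. The constant in Theorem 3 is conservative, and the best constant is unknown. Extensions to continuous covariates, and the effect of a Markov restriction on the penalty (3), are left open.

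## Supplementary material

Martingales are taken with respect to the filtration in which $(X,A,S,T)$ is known at time zero and $N_C$ is revealed over time. In Sections A.3–A.5, constants may depend on $P$ and on the interval $\mathcal I$ defined in Section A.2. Every law of $(X,A,S,T,C)$ constructed there is compatible with Assumption 1: draw the potential outcomes from the stratum laws, independently of $A$ given $X$.

### A.1 Proofs of Proposition 1 and Lemma 2

Since $S\le T$, on $\{C\ge T\wedge t\}$ we have
$$H=\int_0^{T\wedge t}\lambda_C(u\mid S)\,du+D(S).$$
Conditioning on $(S,T)$ therefore gives
$$U=E\{e^{D(S)}I(T\ge t)\},\qquad 1-L=E\{e^{D(S)}I(T<t)\}.\tag{5}$$
For $b<u\le t$,
$$y_*(c_1-c_*)=\beta(u)\,\mathrm{pr}(S\ge u,C\ge u)=\beta(u)\pi(u)\exp\Big(-\int_0^uc_0\Big).$$
Together with (1), this gives $k=\beta e^D\pi$. Substituting $e^{D(S)}=1+\int_b^t\beta e^DI(S\ge u)\,du$ into (5) proves (2).

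For Lemma 2, take $u<v$ in $[b,s]$ and put $w=\pi(v)/\pi(u)$. Then $q(u)=wq(v)+(1-w)q'$ for some $q'\in[0,1]$. Hence
$$|q(u)-q(v)|\le1-w\le\log\{\pi(u)/\pi(v)\}.$$
Summing over a partition proves the lemma. ∎

### A.2 Laws with a prescribed observed distribution

Fix a stratum and an interval $\mathcal I=[u_1,u_2]\subset(b,t)$ of positive length. Let $k$ be a bounded function vanishing outside $\mathcal I$, and put $\bar k(u)=\int_u^\infty k$. Let $F$ be a measure for $(S,T)$ on $\{0<S\le T\}$, with absolutely continuous marginals and total mass $1+\bar k(0)$. Let $c_1$ be a hazard with survival function $G_1$.

**Lemma 3.** *Suppose $\rho(u)=F(S\ge u)-\bar k(u)$ is bounded below by a positive constant on $\{k\ne0\}$. Put $\beta=k/\rho$ there and $\beta=0$ elsewhere. Let $D(u)=\int_0^u\beta$, and suppose $c_0=c_1-\beta\ge0$. Then $e^{-D(S)}dF$ is a probability law. Under this law, with censoring hazards $c_0,c_1$, the following hold.*

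*(a) $\mu(t)=F(T\ge t)-\int kq\,du$.*

*(b) On $\{S\wedge C<b\}$, the law of $O_b$ depends only on $c_1$ and the restriction of $F$ to $\{S<b\}$.*

*(c) On the complement, the law of $O_b$ is determined by the following identities for $u>b$:*
$$\mathrm{pr}(S\ge b,\tilde T\in du,\delta_T=1)=G_1(u)F(S\ge b,T\in du),$$
$$y_*(u)=G_1(u)\{F(S\ge b,T\ge u)-\bar k(u)\}.$$

*Proof.* Since $\beta\rho=k$, we have $d(e^{-D}\rho)=-e^{-D}F(S\in du)$. Also $\rho$ vanishes at infinity. Thus $e^{-D(S)}dF$ gives $\{S\ge u\}$ the mass $\pi(u)=e^{-D(u)}\rho(u)$, and its total mass is $\rho(0)=1$. In particular $\beta e^D\pi=k$, so (a) follows from the calculation in Section A.1.

Part (b) holds because $\beta$ and $D$ vanish on $[0,b]$, and $\pi(u)=1-F(S<u)$ there.

For (c), note that $\mathrm{pr}(C\ge u\mid S,T)=G_1(u)e^{D(S\wedge u)}$. At $u=T$, the exponential cancels the weight $e^{-D(S)}$, which gives the first identity. Splitting according to whether $S<u$ gives
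$$y_*(u)=G_1(u)\{F(b\le S<u\le T)+e^{D(u)}\pi(u)\},$$
which is the second identity. ∎

For a nondegenerate independent-censoring law, define
$$E_+=\{S\ge b,T\ge t\},\qquad E_-=\{S\ge b,u_2<T<t\},\qquad p_0=\min\{P(E_+),P(E_-)\}>0.$$
To give a patient an *early exit* means to set $S=T\wedge R_0$, where $R_0$ is independent of $T$ and uniform on $(b,(b+u_1)/2)$.

### A.3 Proof of Theorem 1

We change one stratum with $a=1$. Let
$$J=\lfloor\ell_n/8\rfloor,\qquad \delta=\tau J^{1/4}n^{-1/2},$$
where $\tau>0$ will be chosen small. Divide $\mathcal I$ into consecutive equal cells $\mathcal I_1,\ldots,\mathcal I_{2J}$. For $\sigma\in\{-1,1\}^J$, put $s_{2j-1}=\sigma_j$ and $s_{2j}=-\sigma_j$. Let $k_\sigma=\delta s_i$ on the left half of $\mathcal I_i$ for each $i$, and $k_\sigma=0$ elsewhere. Then $\int k_\sigma=0$.

*Step 1: the event law.* Let $F_\sigma$ agree with $P$ on $\{S<b\}$. On $\{S\ge b\}$, keep the marginal measure of $T$ and reassign $S$ as follows.

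- Group $i$, for $1\le i\le2J$, has mass $p_04^{-i}$. Its death time has law $P(T\in\cdot\mid E_{s_i})$, and $S$ is independently uniform on the right half of $\mathcal I_i$.
- The remaining mass has an early exit.

The remaining measure is nonnegative because $\sum_i4^{-i}<1$.

On $\{k_\sigma\ne0\}$ we have $F_\sigma(S\ge u)\ge p_016^{-J}\ge p_0e^{-\ell_n/2}$, while $|\bar k_\sigma|\le t\delta$. Since $n^{1/2}\Delta_n\to\infty$,
$$\delta e^{\ell_n/2}/\Delta_n=O\{\ell_n^{1/4}(n^{1/2}\Delta_n)^{-1/2}\}\to0.$$
Hence, for large $n$, Lemma 3 applies with $c_1=c$, and $\|\beta\|_\infty=o(\Delta_n)$ uniformly in $\sigma$. Call the resulting law $P_\sigma$. Its hazards lie in $[0,\bar c]$ on $[0,t]$, and the probabilities in Assumption 3 are unchanged. Thus $P_\sigma\in\mathcal P_{\Delta_n}$.

*Step 2: the estimand.* On the left half of $\mathcal I_i$, the event $\{S\ge u\}$ consists of groups $i,\ldots,2J$. Group $i$ has at least $3/4$ of its $F_\sigma$-mass. Since $\|D\|_\infty\to0$, it has at least $2/3$ of its $P_\sigma$-mass for large $n$. Therefore $s_i\{q(u)-1/2\}\ge1/6$ there, and
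$$\int k_\sigma q=\int k_\sigma(q-1/2)\ge\delta|\mathcal I|/12.$$
As $F_\sigma(T\ge t)=P(T\ge t)$, Lemma 3(a) gives, for large $n$,
$$\theta(P_\sigma)\le\theta(P)-\epsilon\delta|\mathcal I|/12\le\theta(P)-\kappa r_n,\qquad \kappa=\epsilon\tau|\mathcal I|/24.$$

*Step 3: the observed sample.* The law $P$ itself is the case $F=P$, $k=0$ of Lemma 3. By parts (b) and (c), the observed laws under $P_\sigma$ and $P$ differ only in the density of censoring times among patients of hidden status. The difference is $(G\bar k_\sigma)'$.

Each pair of cells contributes zero to $\int k_\sigma$. Thus $\bar k_\sigma=\sum_j\sigma_j\bar k_j$, where $\bar k_j$ does not depend on $\sigma$ and vanishes outside $\mathcal I_{2j-1}\cup\mathcal I_{2j}$. Also $|(G\bar k_j)'|\le K\delta$, and the density $cy_*$ under $P$ is bounded away from zero on $\mathcal I$. The likelihood ratio of one observation is therefore $1+\sum_j\sigma_j\chi_j$, where the $\chi_j$ have disjoint supports, mean zero, and $v_j=E\chi_j^2\le K\delta^2/J$.

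For independent uniform sign vectors $\sigma,\sigma'$, the second moment under $P$ of the averaged sample likelihood ratio is
$$E\Big(1+\sum_j\sigma_j\sigma_j'v_j\Big)^n\le\prod_j\cosh(nv_j)\le\exp(Kn^2\delta^4/J)=\exp(K\tau^4).$$
The total variation distance is at most $\{\exp(K\tau^4)-1\}^{1/2}$. Choosing $\tau$ small proves (a).

For (b), the event $\{\inf\mathcal C_n\le\theta(P)-\kappa r_n\}$ has probability at least $1-\alpha-o(1)$ under every $P_\sigma$. It therefore has probability at least $1-\alpha-\eta-o(1)$ under $P$. Intersecting it with $\{\theta(P)\in\mathcal C_n\}$ proves the claim. ∎

### A.4 Proof of Proposition 2

In one stratum, reassign $S$ on $\{S\ge b\}$ as follows. Form two groups of mass $p_0$, with death times drawn from $E_+$ and $E_-$. Give them uniform recurrence times in disjoint subintervals of $((b+u_1)/2,u_1)$, and give the remaining mass an early exit. The observed law is unchanged, and $S$ determines group membership.

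Let $w(u)$ equal one before $u_1$ and zero after $u_2$, and be linear in between. Change the masses of the two groups to $p_0\pm\tau$, and their censoring survival functions to
$$G(u)\{p_0\pm\tau w(u)\}/(p_0\pm\tau).$$
For small $\tau>0$, the corresponding hazards lie in $[0,\bar c]$ on $[0,t]$, and $T\perp C\mid S$.

Before $u_2$, neither group has deaths, and their combined mass at risk is $2p_0G(u)$. After $u_2$, each group contributes to the observed law exactly as it does when $\tau=0$. The law of $O_b$ is thus unchanged, whereas $\mu(t)$ increases by $\tau$. ∎

### A.5 Proof of Theorem 2

Exchanging the arms turns lower limits into upper limits, so it suffices to treat $\hat u_n$. Write $W=W_+$ in arm 1 and $W=W_-$ in arm 0. With all quantities evaluated at $P$, put
$$d\Upsilon=\Big(\frac{Y_1}{y_1}-\frac{Y_*}{y_*}\Big)dM_C,\qquad \zeta_{\mathcal I}=\frac1{e_A(X)}\int_{\mathcal I}W\,d\Upsilon.$$
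For $u>b$ we have $y_*=G(u)\pi(u,b)$ and $y_1=G(u)\{\mu(u)-\pi(u,b)\}$. Hence
$$E\zeta_{\mathcal I}^2=\sum_aE\Big[\frac1{e_a(X)}\int_{\mathcal I}W^2c\Big(\frac1{y_1}+\frac1{y_*}\Big)du\Big]\ \uparrow\ \mathcal W_1^++\mathcal W_0^-\quad\text{as }\mathcal I\uparrow(b,t).\tag{6}$$

*Step 1: a path of observed laws.* In each stratum, let $Z(u)=I(T\ge u)Q_b(u)$ and
$$\xi=\frac{I(T\ge t)}{G(t)}-\mu(t)-\int_0^t\frac{Zc}{G}\,du.$$
For each $u\le t$, $Z(u)$ is a version of the conditional probability of $\{T\ge t\}$ given the uncensored monitored history up to $u$. So $\xi$ is bounded with mean zero. Its conditional mean given $C$ and that history up to $C$ is
$$\frac{Z(C\wedge t)}{G(C\wedge t)}-\mu(t)-\int_0^{C\wedge t}\frac{Zc}{G}\,du=\psi^0.$$
Hence $E(\xi\mid O_b)=\psi^0$. Since $E(\psi^0\mid S,T)=I(T\ge t)-\mu(t)$, we obtain $E\{\xi I(T\ge t)\}=E(\psi^0)^2$. Since $E(\zeta_{\mathcal I}\mid X,A,S,T)=0$, we also obtain $E(\psi_b\zeta_{\mathcal I})=0$.

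For small $\tau>0$, define an auxiliary law $P_\tau^\circ$ by keeping $e_a$ and making three changes.

- Multiply $p_x$ by $1+\tau\{\mu(t\mid x,1)-\mu(t\mid x,0)-\theta\}$.
- Multiply the stratum law of $(S,T)$ by $1+\tau(2a-1)\xi/e_a$.
- On $\mathcal I$, use the censoring hazard $c_1=c\{1+\tau W/(e_ay_1)\}$ if $S<b$, and $c_*=c\{1-\tau W/(e_ay_*)\}$ if $S\ge b$. Outside $\mathcal I$, keep $c_1=c_*=c$.

Expand the likelihood ratio of $(X,A,S,T,\tilde T,\delta_T)$ and condition on $O_b$. The likelihood ratio of $O_b$ is
$$1+\tau(\psi_b+\zeta_{\mathcal I})+O(\tau^2),\tag{7}$$
with a uniform remainder. The identities above also give $\theta(P_\tau^\circ)=\theta+\tau\mathcal V_b+O(\tau^2)$.

*Step 2: a law in $\mathcal P^+$ with the same observations.* In each stratum, put
$$\lambda=c_1-c_*\ge0,\qquad \Lambda(u)=\int_0^u\lambda,\qquad \pi_\tau(u)=P_\tau^\circ(S\ge b,T\ge u),\qquad k=\lambda e^\Lambda\pi_\tau.$$
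Let $F$ agree with $P_\tau^\circ$ on $\{S<b\}$. On $\{S\ge b\}$, give $T$ the measure $e^{\Lambda(u)}P_\tau^\circ(S\ge b,T\in du)$. Integration by parts gives
$$F(S\ge b,T\ge u)=e^{\Lambda(u)}\pi_\tau(u)+\bar k(u),\qquad u\ge b,\tag{8}$$
so $F$ has total mass $1+\bar k(0)$. On $\{S\ge b\}$, set $S=T$ when $u_2<T<t$ in arm 1, and when $T\ge t$ in arm 0. Give the other patients in $\{S\ge b\}$ an early exit.

For small $\tau$, we have $\rho\ge p_0/2$ on $\mathcal I$ and $0\le\beta\le K\tau$. Lemma 3 therefore gives a law $P_\tau\in\mathcal P^+$, in which $(X,A)$ is distributed as under $P_\tau^\circ$. The function $G_1e^\Lambda$ is the survival function of the hazard $c_*$. So (8) and Lemma 3(b)–(c) show that $O_b$ has the same law under $P_\tau$ and $P_\tau^\circ$.

On $\mathcal I$ we have $q=0$ in arm 1 and $q=1$ in arm 0. Also
$$F(T\ge t)=P_\tau^\circ(T\ge t)+\{e^{\Lambda(t)}-1\}\pi_\tau(t).$$
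By Lemma 3(a), passing from $P_\tau^\circ$ to $P_\tau$ changes $\mu(t)$ by $\int\lambda W_++O(\tau^2)$ in arm 1, and by $-\int\lambda W_-+O(\tau^2)$ in arm 0. Using (6),
$$\theta(P_\tau)=\theta+\tau v+O(\tau^2),\qquad v=\mathcal V_b+E\zeta_{\mathcal I}^2.$$

*Step 3: testing.* Take $h'>h$ and $\tau=h'/(vn^{1/2})$. For large $n$, $\theta(P_\tau)>\theta+hn^{-1/2}$. Honesty then gives $P_\tau(\hat u_n<\theta+hn^{-1/2})\le\alpha+o(1)$.

By (7), the sample log likelihood ratio converges under $P$ to $N\{-h'^2/(2v),h'^2/v\}$. The Neyman–Pearson lemma yields
$$\limsup_nP(\hat u_n<\theta+hn^{-1/2})\le\Phi(h'v^{-1/2}-z).$$
Let $h'\downarrow h$ and $\mathcal I\uparrow(b,t)$. ∎

For the comparison in Section 4.2, take $b=0$ and omit the second part of Assumption 3. Apply Step 2 in one treated stratum, starting from the unchanged event law with $c_*=c$ and $c_1=c+\tau I(u\in\mathcal I)$. No patient has $S<b$, so the observed law is unchanged. The two hazards differ by at most $K\tau$, while $\mu(t)$ is multiplied by $e^{\tau|\mathcal I|}$.

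### A.6 Proof of Lemma 1

Fix a stratum and $f\in\{f_U,f_L\}$. Put $\bar Y_0=Y_0$, $\bar Y_1=Y-Y_0$ and $d_j(u)=E\{e^Hf\bar Y_j(u)\}$. We have $\bar Y_j=Y_j$ unless $j=1$ and $u>b$, in which case $y_1\ge\epsilon e^{-\bar ct}$. Thus $E\bar Y_j\le Ky_j$ and $d_j\le Ky_j$ on $[0,t]$. Define the bounded function
$$\phi_f=e^Hf-E(e^Hf)+\sum_{j=0}^1\int_0^t\frac{d_j}{y_j}Y_j\,dM_C.\tag{9}$$

Let $Z_j(u)$ be the number of patients in the training half with $BY_j(u)=1$. It is binomial with mean $\nu_j=np_{xa}y_j/2$. Times with $y_j=0$ contribute nothing below. For a binomial variable $Z$ with mean $\nu>0$, set $Z^{-1}=0$ at zero. Then
$$EZ^{-1}\le2/\nu,\qquad \mathrm{pr}(Z=0)\le1/\nu,\qquad E\{Z(Z^{-1}-\nu^{-1})^2\}\le5/\nu^2.\tag{10}$$
The first two bounds follow from $E(Z+1)^{-1}\le1/\nu$. For the third, expand the square and use
$$Z^{-1}\le(Z+1)^{-1}+3\{(Z+1)(Z+2)\}^{-1},\qquad E\{(Z+1)(Z+2)\}^{-1}\le\nu^{-2}.$$

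Let $\bar M_j$ be the training sum of $\int BY_j\,dM_C$. Its predictable variation is $\int Z_jc_j\,du$, and
$$d\hat\Lambda_j-c_j\,du=Z_j^{-1}d\bar M_j-I(Z_j=0)c_j\,du.$$
For a patient in the other half, put $\varepsilon_H=B\sum_j\int_0^t\bar Y_j(d\hat\Lambda_j-c_j\,du)$. By (10) and $E\bar Y_j\le Ky_j$, we have $E\varepsilon_H^2\le K/n$. Truncation can occur only if $\varepsilon_H>1$, so on $\{B=1\}$,
$$|e^{\hat H}-e^H|\le K|\varepsilon_H|,\qquad |e^{\hat H}-e^H-e^H\varepsilon_H|\le K\varepsilon_H^2.$$

Condition on the training half. By the first inequality, the average of $Bf(e^{\hat H}-e^H)$ over the other half differs from its conditional mean by at most $K/n$ in $L_2$. By the second, this conditional mean is within $K/n$ in $L_1$ of
$$p_{xa}\sum_j\int_0^td_j\{Z_j^{-1}d\bar M_j-I(Z_j=0)c_j\,du\}.$$
By (10) and $d_j\le Ky_j$, replacing $Z_j^{-1}$ by $\nu_j^{-1}$ and dropping the last term costs at most $K/n$ in $L_1$. What remains is the training average of $B$ times the sum of integrals in (9).

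Averaging over the two choices of training half gives a linear expansion of $\mathbb P_n(Be^{\hat H}f)$ with $L_1$ error at most $K/n$. This estimator and its linear term are bounded, so its mean squared error is also at most $K/n$.

Finally, $\hat\theta^+$ is a bounded function of these estimators and of sample proportions. It is smooth within a fixed distance of their true values, so its Taylor remainder is at most $K$ times the sum of their squared errors. This proves the lemma with
$$\phi^+=U_{X1}-L_{X0}-\theta^++\frac{I(A=1)}{e_1(X)}\phi_{f_U}+\frac{I(A=0)}{e_0(X)}\phi_{f_L}.\tag{11}$$
The result for $\hat\theta^-$ follows by exchanging the arms. ∎

### A.7 Proof of Theorem 3

Fix a stratum and use the norm and inner product of $L_2(b,t)$. The mean measure of $\Xi_i$ has density $\gamma=p_{xa}^2y_1y_*(c_1-c_*)$. By (1), $k=\omega\gamma$, where
$$\omega(u)=\frac{\exp(\int_0^bc_0+\int_b^uc_1)}{p_{xa}^2y_1(u)}$$
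is nondecreasing and lies in $[1,K]$. The kernels $\Pi_j$ define nested orthogonal projections. Put
$$\Gamma=\langle\gamma,\Pi\gamma\rangle=\sum_j2^{-3j/4}\|\Pi_j\gamma\|^2\le K\|k\|^2.$$

*Step 1: bias.* Where $\pi\le e^{-\ell_n}$, Proposition 1 gives $|k|\le K\Delta_ne^{-\ell_n}\le Kn^{-1/2}$. This set is empty in the version of the theorem that uses $\pi_{\min}$.

Let $v=\omega(q-1/2)I(\pi>e^{-\ell_n})$. Then $|v|\le K$, and Lemma 2 bounds its total variation by $K\ell_n$. Summing oscillations over bins gives
$$\|v-\Pi_jv\|^2\le2\|v\|_\infty\int|v-\Pi_jv|\le K\ell_n/J_j\le K2^{-j}.$$
Write $v=\sum_{j\ge0}v_j$, where $v_0=\Pi_0v$ and $v_j=\Pi_jv-\Pi_{j-1}v$ for $j\ge1$. Then $v_j$ lies in the range of $\Pi_j$ and $\|v_j\|\le K2^{-j/2}$. By the Cauchy–Schwarz inequality,
$$|\langle\gamma,v\rangle|\le K\sum_j2^{-j/2}\|\Pi_j\gamma\|\le K\Big(\sum_j2^{-j/4}\Big)^{1/2}\Gamma^{1/2}.$$
Equation (2) gives $(U+L)/2-\mu(t)=\int k(q-1/2)$. Consequently,
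$$\Big|\frac{\theta^++\theta^-}2-\theta\Big|\le K\Big(n^{-1/2}+\sum_{x,a}\Gamma_{xa}^{1/2}\Big).\tag{12}$$

*Step 2: estimation of $\Gamma$.* The positive operator $\Pi$ has norm at most $K$. Its Hilbert–Schmidt norm is at most $\sum_j2^{-3j/4}J_j^{1/2}\le K\ell_n^{1/2}$.

Almost surely, $\Xi_i$ is zero or a single signed unit mass, and $E|\Xi_i|$ has density at most $2\bar c$. Thus $\hat\Gamma$ is unbiased for $\Gamma$. The variance formula for a second-order U-statistic gives
$$\operatorname{var}(\hat\Gamma)\le K\big(\|\Pi\gamma\|^2/n+\|\Pi\|_{\mathrm{HS}}^2/n^2\big)\le K(\Gamma/n+r_n^4).\tag{13}$$

*Step 3: coverage and length.* There are at most $1/\epsilon$ strata. By (13) and Chebyshev's inequality, with probability at least $1-\alpha/2$, every stratum satisfies
$$\Gamma\le\hat\Gamma+K\alpha^{-1/2}\{(\Gamma/n)^{1/2}+r_n^2\}.$$
Since $n^{-1}\le r_n^2$, this implies $\Gamma\le2\max(\hat\Gamma,0)+Kr_n^2/\alpha$.

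By Lemma 1 and Markov's inequality, the centre of $\mathcal C_n$ is within $Kn^{-1/2}/\alpha$ of $(\theta^++\theta^-)/2$ with probability at least $1-\alpha/2$. Combining these facts with (12) proves coverage for a sufficiently large $K_\alpha$.

Finally, (13) gives
$$E\max(\hat\Gamma,0)^{1/2}\le(E\hat\Gamma^2)^{1/4}\le K(\Gamma^{1/2}+r_n)\le K(\|k\|+r_n),$$
which proves the length bound. ∎

### A.8 Proof of Theorem 4

By symmetry, it suffices to treat the upper limit. Condition on the pilot sample.

*Step 1: expansion within a block.* All patients with $BY_1(u)=1$ have censoring hazard $c_1(u)$, and $\hat g-\bar g$ sums to zero over them. So $dN_C$ may be replaced by $dM_C$ in (4).

Put $g^\circ(u)=E\{\hat g(u,S)\mid BY_1(u)=1\}$. Given that the risk set has size $Z>0$, the error $\bar g-g^\circ$ has second moment at most $K/Z$. By the martingale isometry, replacing $\bar g$ by $g^\circ$ changes (4) by at most $K/m$ in $L_2$. Lemma 1 now gives
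$$\tilde\theta_i^+=\theta^++\mathbb P_m\phi+\varepsilon_i,\qquad E|\varepsilon_i|\le K/m,$$
where
$$\phi=\phi^++(2A-1)\int_0^t(\hat g-g^\circ)Y_1\,dM_C$$
has mean zero and is bounded by $K$. Write $\sigma^2=E\phi^2$.

*Step 2: honesty.* All bounds in this step are uniform over $\mathcal P$ and the pilot sample. The remainders $\varepsilon_i$ contribute $O_p(n^{-1/4})$ to $(Jm)^{1/2}(\tilde\theta^+-\theta^+)$. They change $\hat\sigma_+$ by at most $(m/J)^{1/2}\sum_i|\varepsilon_i|=O_p(n^{-1/4})$.

The variables $m^{1/2}\mathbb P_m\phi$ are independent across blocks and have bounded fourth moments. Hence $\hat\sigma_+-\sigma=O_p(J^{-1/4})$. All these errors are $o_p(1/\log n)$, so
$$P(\hat u_n<\theta^+)\le P\Big\{(Jm)^{1/2}\mathbb P_{Jm}\phi<-z\sigma-\frac1{2\log n}\Big\}+o(1).$$
If $\sigma\ge(\log n)^{-2}$, the Berry–Esseen theorem bounds the right side by $\alpha+o(1)$. Otherwise, Chebyshev's inequality bounds it by $o(1)$. Since $\theta\le\theta^+$ on $\mathcal P^+$, the limit is honest.

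*Step 3: efficiency.* Fix a nondegenerate independent-censoring law. For a bounded response and a regressor in a bounded interval, histogram regression is $L_2$-consistent whenever the bin width tends to zero and the number of bins is of smaller order than the sample size (Györfi et al., 2002, Theorem 4.2). Apply this at each $u$ with $y_1(u)>0$. Consistency of the estimated denominator and bounded convergence give
$$\int_0^tE\{Y_1(\hat g-g)^2\mid\text{pilot}\}\,du\overset p\longrightarrow0.$$
Thus $\phi$ converges in $L_2$, in probability, to $\phi^++(2A-1)\chi/e_A(X)$, where
$$\chi=\int_0^t\frac{Q_b-\bar Q}{G}Y_1\,dM_C,\qquad \bar Q(u)=E\{Q_b(u)\mid Y_1(u)=1\}.$$

It remains to evaluate (9). For $f=f_U$, we have $d_0/y_0=Q_b/G$ on $\{Y_0=1\}$, and
$$d_1/y_1=\bar Q/G+I(u>b)W_+/y_1.$$
Also $Q_b/G=W_+/y_*$ on $\{Y_*=1\}$. Therefore
$$\phi_{f_U}+\chi=\psi^0+\int_b^tW_+\,d\Upsilon.$$
For $f=f_U+f_L$, direct integration gives $e^Hf-1=-\int_0^tG^{-1}dM_C$. In this case $d_0/y_0=1/G$ on $\{Y_0=1\}$, and $d_1/y_1=1/G+I(u>b)\pi(u,b)/y_1$. Hence
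$$\phi_{f_U}+\phi_{f_L}=\int_b^t\pi(u,b)\,d\Upsilon,\qquad\text{so}\qquad \phi_{f_L}-\chi=-\psi^0+\int_b^tW_-\,d\Upsilon.$$

Substitution into (11) shows that the limit of $\phi$ is $\psi_b+\zeta_{(b,t)}$. By Section A.5, its variance is $\mathcal V_b^+$. Since $\theta^+=\theta$ at this law, the central limit theorem and Step 2 give the stated convergence. Finally,
$$n^{1/2}(\hat u_n-\theta)\overset d\longrightarrow N\{z(\mathcal V_b^+)^{1/2},\mathcal V_b^+\},$$
which gives equality in Theorem 2. ∎
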